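# ON A SHORT PROOF OF WAHBA'S CONVERGENCE RATE FOR DISCRETIZED LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The norm of a Hilbert space is minimized subject to a consistent family of linear inequalities with positive lower bounds, indexed by an interval and a finite set. Wahba bounded, in terms of the smoothness of an associated kernel, the error made when the interval is replaced by a grid containing its endpoints. A short, elementary proof of her theorem is given. It treats all degrees of smoothness at once and yields an explicit bound for every such grid. When the finite set is empty, higher rates are obtained for her two lowest degrees of smoothness.

**1. Introduction.** Wahba, in [7], studies the minimization of $J(f)=\|f\|^2$ over a real Hilbert space $\mathcal H$ under the constraints

$$\alpha(t)\le\langle\eta_t,f\rangle,\qquad t\in T=D\cup E. \tag{1.1}$$

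Here $\eta_t\in\mathcal H$, $\alpha(t)>0$, $E=[a,b]$, and $D$ is a finite set disjoint from $E$. We suppose throughout that the constraints are consistent, since otherwise there is no solution to approximate. Let $f^*$ be the solution and put $\Lambda=\|f^*\|$. Let $f_n^*$ be the solution when $T$ is replaced by $T_n=D\cup E_n$, where

$$E_n=\{a=t_1<t_2<\dots<t_n=b\},\qquad \Delta=\max_i\,(t_{i+1}-t_i). \tag{1.2}$$

Daniel [3] had treated the convergence of such approximations for spline problems. Wahba obtained a rate from the kernel

$$Q(s,t)=\frac{\langle\eta_s,\eta_t\rangle}{\alpha(s)\alpha(t)}. \tag{1.3}$$

Her hypothesis is that, for an integer $p\ge1$, the partial derivatives of $Q$ on $E\times E$ are continuous through order $2p-2$ and bounded at order $2p-1$. Her main theorem [7, Theorem 2] then states that

$$\|f_n^*-f^*\|=O\big(\Delta^{\frac12\min(p-\frac12,\,2)}\big). \tag{1.4}$$

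The proof in [7] transfers the problem to a reproducing kernel space, recasts it as a minimax problem on the unit sphere, and estimates the angle between nearly optimal points. The amount by which $f_n^*$ violates (1.1) is bounded in three cases. For $p=1$ and $p=2$ there are separate Taylor expansions of $Q$, the second requiring a table of cancellations. For $p\ge3$ there is an estimate for the second derivatives of the functions in the space.

Still [6] later obtained rates for semi-infinite programs in finitely many variables, and showed how they depend on the inclusion of boundary points in the grid; see also the survey of Shapiro [5]. Aubin-Frankowski and Szabó [2] considered tightened grid constraints in a reproducing kernel space. Their a priori bound is of the order of the square root of a first difference of the representers, and an estimate of that kind stops at the exponent $\frac12$. Apart from Wahba's, we know of no proof of (1.4) in its full generality.

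The proof in this note examines one second difference, centered at the point where the violation is greatest. It needs no change of space, no interpolation and no division into cases according to $p$. The smoothness of $Q$ enters only through the following condition, in which $r\in\{1,2,3,4\}$.

> $(S_r)$ $\;Q\in C^{r-1}(E\times E)$, and its partial derivatives of order $r-1$ are Lipschitz in each variable, with a common constant $M$.

Wahba's hypothesis implies $(S_r)$ with $r=\min(2p-1,4)$, because the derivatives of that order are bounded. This remains true if the derivatives of order $2p-1$ are only one-sided, as in her Green's function examples, since a continuous function on an interval with bounded one-sided derivatives is Lipschitz. In Sections 2 and 3 we prove

**Theorem 1.** *Let (1.1) be consistent, let the grid be as in (1.2), and let $Q$ satisfy $(S_r)$. Then*

$$\|f_n^*-f^*\|^2\le 2^{2-r}M^{1/2}\Lambda^3\,\Delta^{r/2}. \tag{1.5}$$

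*In particular, (1.4) holds under Wahba's hypothesis.*

The mesh need not be small. The separability of $\mathcal H$ and the linear independence of the $\eta_t$, both assumed in [7], are not required. Section 4, which is not needed for Theorem 1, contains the following supplement.

**Theorem 2.** *In the setting of Theorem 1, let $D$ be empty and let $r$ be $1$ or $2$. Then*

$$\|f_n^*-f^*\|^2\le M\Lambda^4\Delta^r. \tag{1.6}$$

*In particular, if $D$ is empty, Wahba's hypothesis gives $\|f_n^*-f^*\|=O(\Delta^{\min(p-\frac12,\,1)})$.*

The ingredients have earlier sources. From [7] we keep the plan of bounding the error by the violation, and the violation by the Cauchy–Schwarz inequality. Adding two variational inequalities is a standard stability argument (see Lions and Stampacchia [4]). Restoring feasibility by a small step, and examining a point of greatest violation, are usual in semi-infinite programming [5], [6]. Reflecting the nearest node in an extremal point is the classical way to bound the error of linear interpolation by second differences. That bound is the second order case of Whitney's theorem [8], usually credited to H. Burkill. The simplification offered here comes from combining these devices with the identity (3.2), which reduces every case to a single fourth difference of $Q$.

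**2. Reduction to a bound on the violation of the constraints.** Put $u_t=\eta_t/\alpha(t)$, so that $Q(s,t)=\langle u_s,u_t\rangle$. Then $f^*$ and $f_n^*$ are the elements of least norm in the closed convex sets

$$C=\{f:\langle u_t,f\rangle\ge1,\ t\in T\},\qquad C_n=\{f:\langle u_t,f\rangle\ge1,\ t\in T_n\}.$$

Since $C\subset C_n$, we have $\|f_n^*\|\le\Lambda$. We use the projection theorem: a nonempty closed convex set $S\subset\mathcal H$ has exactly one element $x$ of least norm, characterized among the points of $S$ by

$$\langle x,y-x\rangle\ge0,\qquad y\in S. \tag{2.1}$$

**Lemma 1.** *If $\gamma\ge0$ and $\langle u_t,f_n^*\rangle\ge1-\gamma$ for all $t\in T$, then*

$$\|f_n^*-f^*\|^2\le\gamma\Lambda^2. \tag{2.2}$$

*Proof.* We have $f_n^*+\gamma f^*\in C$ and $f^*\in C_n$. Hence, by (2.1),

$$\langle f^*,\,f_n^*+\gamma f^*-f^*\rangle\ge0,\qquad \langle f_n^*,\,f^*-f_n^*\rangle\ge0. \tag{2.3}$$

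The sum of these inequalities is (2.2). ∎

**3. Convergence of the approximate solution.** We first bound the second differences of $u_t$.

**Lemma 2.** *If $Q$ satisfies $(S_r)$, $h>0$ and $t\pm h\in E$, then*

$$\|u_{t-h}-2u_t+u_{t+h}\|^2\le2^{4-r}Mh^r. \tag{3.1}$$

*Proof.* Let $\delta_1,\delta_2$ be the forward differences with step $h$ in the first and second variables. By bilinearity,

$$\|u_{t-h}-2u_t+u_{t+h}\|^2=(\delta_1\delta_1\delta_2\delta_2Q)(t-h,t-h). \tag{3.2}$$

Differences commute with one another and with differentiation, so we may apply the mean value theorem to $r-1$ of the four factors in turn. The right side becomes $h^{r-1}$ times a value of $BF$, where $F$ is a partial derivative of $Q$ of order $r-1$ and $B$ is the product of the remaining $5-r$ differences. All arguments of $F$ lie in $[t-h,t+h]^2$. By $(S_r)$, one difference of $F$ is bounded in absolute value by $Mh$. Each of the other $4-r$ differences at most doubles this bound. ∎

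*Proof of Theorem 1.* The function $g(s)=\langle u_s,f_n^*\rangle$ is at least $1$ on $T_n$. It is continuous on $E$, because $\|u_s-u_t\|^2=Q(s,s)-2Q(s,t)+Q(t,t)$. Let $t$ minimize $g$ on $E$, and write $g(t)=1-\gamma$. If $\gamma\le0$, then $f_n^*\in C$ and so $f_n^*=f^*$.

Suppose that $\gamma>0$, and let $h$ be the distance from $t$ to the nearest node of $E_n$. Then $0<h\le\Delta/2$, and both points $t\pm h$ lie in $E$, since $a$ and $b$ are nodes. One of these points is a node, and there $g\ge1$. At the other, $g\ge1-\gamma$ by the choice of $t$. Consequently

$$\gamma\le g(t-h)-2g(t)+g(t+h)\le\Lambda\,\|u_{t-h}-2u_t+u_{t+h}\|\le2^{2-r}M^{1/2}\Lambda\,\Delta^{r/2}, \tag{3.3}$$

by the Cauchy–Schwarz inequality and Lemma 2. Since $g\ge1-\gamma$ on all of $T$, Lemma 1 gives (1.5). For $r=\min(2p-1,4)$ we have $r/4=\frac12\min(p-\frac12,2)$, which gives (1.4). ∎

The same proof applies to a finite union of compact intervals, provided that each has a grid as in (1.2) and $(S_r)$ holds on the square of each. One takes $t$ to minimize $g$ over the union.

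The condition $t_1=a$ is the one under which Wahba states and proves her theorem in [7, Section 4]. Her introduction prints $a\le t_1$, but equality is needed. For example, let $Q(s,t)=\min(s,t)$ on $T=[1,2]$, and fix $t_1>1$. Then $u_1\in C$ and $u_{t_1}/t_1\in C_n$, and both have least norm by the Cauchy–Schwarz inequality. Thus $\|f_n^*-f^*\|^2=1-1/t_1$, however small $\Delta$ is.

**4. A class of problems for which the rate is higher.** When $D$ is empty, Theorem 2 raises the exponent in (1.4) from $\frac14$ to $\frac12$ for $p=1$, and from $\frac34$ to $1$ for $p=2$. It rests on the known duality between our problem and that of finding the point of least norm in the closed convex hull of the $u_t$. See, for example, Adler, Moldavskaya and Samorodnitsky [1, Section 3]. The part of this duality that we need is included in the proof.

*Proof of Theorem 2.* Let $K$ be the convex hull of $\{u_t:t\in E\}$, and let $\bar u_t$ be the piecewise linear interpolant of $t\mapsto u_t$ on $E_n$. Then $t\mapsto\langle u_s,\bar u_t\rangle$ is the piecewise linear interpolant of $Q(s,\cdot)$. The error of such interpolation is at most $M\Delta/2$ for a function with Lipschitz constant $M$, and at most $M\Delta^2/8$ for a function whose derivative has Lipschitz constant $M$. Thus

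$$|\langle z,\bar u_t-u_t\rangle|\le\tfrac12M\Delta^r,\qquad t\in E, \tag{4.1}$$

for each $z=u_s$, and hence for every $z\in K$.

Given a convex combination $v=\sum\lambda_iu_{s_i}$, put $\bar v=\sum\lambda_i\bar u_{s_i}$. This is a convex combination of the $u_{t_j}$, so $\bar v\in K$ and $\langle\bar v,f_n^*\rangle\ge1$. Using (4.1) with $z=v$ and with $z=\bar v$, we find

$$\|f_n^*\|^{-2}\le\|\bar v\|^2=\|v\|^2+\langle\bar v+v,\bar v-v\rangle\le\|v\|^2+M\Delta^r. \tag{4.2}$$

Let $w$ be the element of least norm in the closure of $K$. It is nonzero, since $\langle w,f^*\rangle\ge1$. By (2.1), $\langle w,u_t\rangle\ge\|w\|^2$ for all $t\in E=T$. Hence $w/\|w\|^2\in C$, and $\|w\|\le1/\Lambda$. Letting $v\to w$ in (4.2) gives $\|f_n^*\|^{-2}-\Lambda^{-2}\le M\Delta^r$. The second inequality of (2.3) now yields

$$\|f_n^*-f^*\|^2\le\Lambda^2-\|f_n^*\|^2\le\Lambda^2\|f_n^*\|^2M\Delta^r\le M\Lambda^4\Delta^r.$$

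Finally, Wahba's hypothesis implies $(S_1)$ when $p=1$ and $(S_2)$ when $p\ge2$. ∎

When $D$ is not empty, the exponent in (1.5) cannot be raised if the constant is to depend only on upper bounds for $M$ and $\Lambda$. As an example, take $\mathcal H=\mathbb R^3$, $E=[0,2]$, $D=\{3\}$, and the uniform grid with $\Delta=1/N$. Put $\epsilon=\Delta^{r/4}$, $\psi(t)=t\sin^2(\pi Nt)$, and

$$u_t=(1,\ \epsilon t,\ -\epsilon^2\psi(t))\quad(t\in E),\qquad u_3=(0,0,1).$$

On $E\times E$ we have $Q(s,t)=1+\epsilon^2st+N^{-r}\psi(s)\psi(t)$. Since $\psi^{(j)}=O(N^j)$, condition $(S_r)$ holds with $M$ independent of $N$.

The constraints at $0$ and $3$ force the first and third coordinates to be at least $1$, and $\psi$ vanishes on the grid. Therefore $f_n^*=(1,0,1)$. The vector $f=(1,\epsilon,1)$ satisfies all the constraints, with equality at $0$, at $3$, and at $\tau=1+\Delta/2$. Moreover,

$$f=(1-\tau^{-1})u_0+\tau^{-1}u_\tau+(1+\epsilon^2)u_3.$$

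The coefficients are positive, so $\langle f,y-f\rangle\ge0$ for all $y\in C$, and $f=f^*$ by (2.1). Thus $\Lambda^2\le3$, while $\|f_n^*-f^*\|^2=\Delta^{r/2}$. The kernel in this example is only semidefinite and varies with the grid; no lower bound for a single fixed problem is asserted.
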